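# NEAR-CONCAVITY AND THE SUBMODULAR COVERING PROBLEM WITH MULTIPLICITIES

Claude

*Autonomous unpublished manuscript*

We study the problem $\min\{fx:\ z(x)=z(u),\ 0\le x\le u,\ x\text{ integer}\}$ in $n$ variables. Here $z$ is a nondecreasing, integer-valued function with diminishing returns and increments at most $d$, given by a value oracle. We show that there is a concave function $w$ with $z(x)\le w(x)\le z(x+(d-1)\mathbf 1)$ at every nonnegative integer point.

This yields two algorithms, polynomial in $n$, $d$ and the input length. The first exceeds the optimal cost $Z$ by less than $d\sum_j f_j$. For $d\ge3$ this error is best possible up to a constant factor, unless P = NP. The second, for any fixed small $\varepsilon>0$, finds a solution of cost at most
$$(1+\varepsilon)Z+O(\varepsilon^{-2}\log(d/\varepsilon))\sum_j f_j\min\{x_j^*,d\},$$
where $x^*$ is any optimal solution. Thus the logarithmic factor in submodular covering need only be paid on the first $d$ copies of each element.

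## 1. Introduction

Wolsey [15] showed that the greedy heuristic solves the submodular set covering problem within a factor $H(d)=1+\frac12+\dots+\frac1d$ when the function is integer-valued and no element is worth more than $d$. We ask how much of this loss remains when elements are available in many identical copies.

Let $N=\{1,\dots,n\}$ be a set of *types*. There are $u_j$ copies of type $j$, each with rational cost $f_j>0$. The problem is

$$(Q)\qquad Z=\min\{fx:\ z(x)=z(u),\ 0\le x\le u,\ x\in\mathbb Z^N\}.$$

We extend $z$ to $\mathbb Z_+^N$ by $z(x)=z(x\wedge u)$, and write $\varrho_j(x)=z(x+e_j)-z(x)$. Unless otherwise stated, $z$ is integer-valued, $z(0)=0$, and

$$0\le \varrho_j(y)\le \varrho_j(x)\le d\qquad\text{whenever }x\le y,\tag{1}$$

where $d$ is a positive integer. Such functions are often called monotone DR-submodular. They are the nondecreasing submodular set functions for which copies of a type are interchangeable. Taking $u=\mathbf 1$ gives the integer-valued problem of [15]. "Polynomial time" will mean time polynomial in $n$, $d$ and the binary lengths of $u$ and $f$, with an oracle for $z$.

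When $u=\mathbf 1$, little improvement is possible. Trevisan [14] proved that a ratio $\ln d-O(\ln\ln d)$ is NP-hard even for set covering; see [8] for improvements in the lower order terms. For general $u$, Soma and Yoshida [12] gave a bicriteria algorithm with logarithmic cost ratio, and Ene and Nguyen [6] gave a reduction to set functions. These guarantees do not improve as the multiplicities grow.

The integer covering problem of Dobson [4], where $z(x)=\sum_i\min\{b_i,\sum_j a_{ij}x_j\}$, behaves differently. Rounding up a linear programming solution costs at most $Z+\sum_j f_j$, and finer bounds for large right-hand sides are known [2, 3]. But that function comes with an explicit concave extension. A function satisfying (1) need not have any concave extension. Moreover, both the greedy heuristic and the linear relaxation of [15] can lose the full factor $H(d)$ at arbitrarily large multiplicities (Section 4).

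Our main result is that integrality supplies the missing concavity. There is a concave function $w$, computable in polynomial time, such that

$$z(x)\le w(x)\le z(x+(d-1)\mathbf 1)\qquad(x\in\mathbb Z_+^N).$$

The shift depends on neither $n$ nor $u$. The function $w$ is also nondecreasing, submodular and piecewise linear. These are the hypotheses of the continuous covering problem treated separately in Section 3 of [15]. So every instance of $(Q)$ is within $d$ copies of each type of an instance of that continuous problem.

We draw three consequences, each by a deterministic polynomial time algorithm.

* $(Q)$ can be solved with additive error less than $d\sum_j f_j$ (Theorem 2).
* For fixed $\varepsilon>0$, it suffices to pay a factor $O_\varepsilon(\log 2d)$ on the first $d$ copies of each type in an optimal solution, and a factor $1+\varepsilon$ on the others. Types that this solution does not use contribute nothing (Theorem 3).
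* An integer-valued function with diminishing returns, whose increments lie in an interval of length $d$, can be maximised with additive error $O(nd^2)$ over the intersection of two integral polymatroids, and over more general polytopes. The function need not be monotone (Theorem 4).

For fixed $d$, the covering ratios therefore approach 1 as the multiplicities in an optimal solution grow. We know of no earlier guarantee of this kind for the general oracle problem. The results do not improve on $H(d)$ when $u=\mathbf 1$.

Several ingredients are borrowed. The function $w$ is a discrete form of Moreau's envelope [9]. For $d=1$ its definition is the familiar convolution with a linear function from matroid theory [5]. Exact concave extensions are central to discrete convex analysis [10], where they come from exchange axioms or similar conditions that we do not assume. The exponential weights of Section 3 are in the spirit of Young [16].

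Section 2 constructs $w$ and analyses a rounding heuristic. Section 3 treats a greedy heuristic. Section 4 deals with maximisation and shows what cannot be improved.

## 2. A concave reformulation and the rounding heuristic

Write $t^+=\max\{t,0\}$, and let

$$\psi(t)=\sum_{r=0}^{d-1}(t+r)^+ .$$

This function is convex and nondecreasing, and vanishes for $t\le-(d-1)$. Its slope rises by one at each of the points $-(d-1),\dots,-1,0$, and equals $d$ for $t>0$. For $x\in\mathbb R^N$ and $y\in\mathbb Z_+^N$ put

$$G(x,y)=z(y)+\sum_{j\in N}\psi(x_j-y_j),\qquad w(x)=\min_{y\in\mathbb Z_+^N}G(x,y).$$

The first two results need less than (1). They hold for every $z:\mathbb Z_+^N\to\mathbb Z$ with

$$0\le\varrho_j(x+e_j)\le\varrho_j(x)\le d\qquad\text{for all }x\text{ and }j.\tag{2}$$

Floors and ceilings of vectors are taken coordinatewise.

**Proposition 1.** *Suppose that $z$ is integer-valued and satisfies (2).*

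a) *Let $m\in\mathbb Z_+^N$. On the cube $m\le x\le m+\mathbf 1$, each function $G(\cdot,y)$ is affine, and the minimum defining $w$ can be restricted to $m\le y\le m+d\mathbf 1$. In particular, $w$ is continuous and piecewise linear on $\mathbb R_+^N$.*

b) *The function $w$ is nondecreasing, and $|w(x)-w(x')|\le d\sum_j|x_j-x_j'|$.*

c) *For $x\in\mathbb R_+^N$, $\;w(x)\le z(\lceil x\rceil+(d-1)\mathbf 1)$.*

d) *For $x\in\mathbb Z_+^N$, $\;z(x)\le w(x)\le z(x)+nd(d-1)/2$.*

**Proof.** a) The breakpoints of $\psi$ are integers, so $G(\cdot,y)$ is affine on the cube. If $y_j<m_j$, raising $y_j$ by one increases $z$ by at most $d$ and decreases $\psi(x_j-y_j)$ by exactly $d$. If $y_j>m_j+d$, lowering $y_j$ by one does not increase $z$ and leaves $\psi(x_j-y_j)$ equal to zero.

b) Every $G(\cdot,y)$ has these two properties.

c) Take $y=\lceil x\rceil+(d-1)\mathbf 1$.

d) For the upper bound take $y=x$. For the lower bound, $\psi(t)\ge dt^+$ gives
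$$z(x)\le z(x\vee y)\le z(y)+d\sum_j(x_j-y_j)^+\le G(x,y)$$
for every $y$. ∎

**Theorem 1.** *If $z$ is integer-valued and satisfies (2), then $w$ is concave on $\mathbb R_+^N$.*

**Proof.** Call $x$ *regular* if all its coordinates are positive and at most one of them is an integer. We first show that for every regular $x$ there is a vector $g$ with

$$w(x+h)\le w(x)+gh\qquad\text{for all sufficiently small }h\in\mathbb R^N.\tag{3}$$

Choose $y$ with $G(x,y)=w(x)$. If no difference $x_i-y_i$ is a breakpoint of $\psi$, then $G(\cdot,y)$ is affine near $x$, and its gradient satisfies (3).

Otherwise exactly one difference $t=x_j-y_j$ is a breakpoint. For $i\ne j$ set $g_i=\psi'(x_i-y_i)$. Let $a$ and $a+1$ be the slopes of $\psi$ on $[t-1,t]$ and $[t,t+1]$. As $t\le0$, we have $y_j\ge x_j\ge1$. We may therefore define
$$p=\varrho_j(y-e_j),\qquad q=\varrho_j(y).$$
Since $y$ is a minimiser,

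$$0\le G(x,y+e_j)-G(x,y)=q-a,\qquad 0\le G(x,y-e_j)-G(x,y)=a+1-p.\tag{4}$$

Together with (2), this gives $a\le q\le p\le a+1$. By integrality, each of $p$ and $q$ equals $a$ or $a+1$.

We claim that some minimiser $y'\in\{y,y+e_j\}$ gives $G(\cdot,y')$ the slope $q$ immediately to the right of $x$ in coordinate $j$. If $q=a+1$, take $y'=y$. If $q=a$, then $y+e_j$ is a minimiser by (4), and the slope in question is that of $\psi$ on $[t-1,t]$, namely $a$.

Similarly, some minimiser $y''\in\{y,y-e_j\}$ gives the slope $p$ immediately to the left of $x$. If $p=a$, take $y''=y$. If $p=a+1$, then $y-e_j$ is a minimiser by (4), and the slope is that of $\psi$ on $[t,t+1]$, namely $a+1$.

Both $G(\cdot,y')$ and $G(\cdot,y'')$ have slope $g_i$ in each coordinate $i\ne j$. Hence, for small $h$,

$$w(x+h)-w(x)-\sum_{i\ne j}g_ih_i\ \le\ \begin{cases}qh_j&\text{if }h_j\ge0,\\ ph_j&\text{if }h_j\le0.\end{cases}$$

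Since $p\ge q$, the right side is at most $qh_j$ in both cases. So (3) holds with $g_j=q$.

Now consider a segment all of whose points are regular. The restriction of $w$ to it is continuous and piecewise linear. By (3), its left slope is at least its right slope at every interior point, so it is concave.

In the open positive orthant, the points that are not regular lie in countably many affine subspaces of codimension two. Every segment in $\mathbb R_+^N$ is thus a limit of segments of regular points. Continuity of $w$ completes the proof. ∎

The following consequence makes no reference to $w$.

**Corollary 1.** *Let $z$ be integer-valued and satisfy (2). If $\bar x=\sum_k\lambda_kx^k$ is a convex combination of points $x^k\in\mathbb Z_+^N$, then*
$$z(\lceil\bar x\rceil+(d-1)\mathbf 1)\ge\sum_k\lambda_kz(x^k).$$

**Proof.** The left side is at least $w(\bar x)\ge\sum_k\lambda_kw(x^k)\ge\sum_k\lambda_kz(x^k)$. ∎

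From now on we assume (1), which is what allows us to compute $w$. Summing (1) along a path of unit steps gives

$$z(a+b+c)+z(a)\le z(a+b)+z(a+c)\qquad(a,b,c\in\mathbb Z_+^N).\tag{5}$$

In particular $z$ is *submodular*, meaning that $z(x\vee y)+z(x\wedge y)\le z(x)+z(y)$.

**Proposition 2.** *The function $w$ is submodular. For rational $x\ge0$, one can compute $w(x)$, and an affine function $\ell$ with integer coefficients such that $\ell\ge w$ on $\mathbb R_+^N$ and $\ell(x)=w(x)$. The time is polynomial in $n$, $d$ and the length of $x$.*

**Proof.** As $\psi$ is convex, $\psi(x_j-y_j)$ is submodular in the pair $(x_j,y_j)$. So $G$ is submodular in $(x,y)$. If $y,y'$ are minimisers for $x,x'$, then
$$w(x\vee x')+w(x\wedge x')\le G(x\vee x',y\vee y')+G(x\wedge x',y\wedge y')\le w(x)+w(x').$$

Let $m=\lfloor x\rfloor$. Represent each $y$ with $m\le y\le m+d\mathbf 1$ by the set $\{(j,r):1\le r\le y_j-m_j\}$. These sets form a ring family on $nd$ elements, and $G(x,\cdot)$ is submodular on it. It can therefore be minimised in polynomial time [7, 11].

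Suppose first that $x$ is interior to the cube $[m,m+\mathbf 1]$. Let $y$ be the minimiser found, and let $\ell$ be the affine function that agrees with $G(\cdot,y)$ on the cube. Its coefficients are integers. The concave function $w-\ell$ has a local maximum of value zero at $x$. This maximum is global, so $\ell\ge w$ on $\mathbb R_+^N$.

In general, let $\Delta$ be a common denominator of the coordinates of $x$. Move $x$ to an interior point $x'$ of the cube, changing each coordinate by at most $1/(4nd\Delta)$. Every value $G(x,y)$ is a multiple of $1/\Delta$ and changes by at most $1/(4\Delta)$. So a minimiser for $x'$ is also one for $x$, and the function $\ell$ obtained at $x'$ serves for $x$. ∎

Consider now the continuous problem

$$(R)\qquad Z^R=\min\{fx:\ w(x)\ge z(u),\ 0\le x\le u\}.$$

Proposition 1d) shows that $(R)$ is a relaxation of $(Q)$. By Theorem 1 and Proposition 2, its feasible region is a polytope. This polytope is defined by integer inequalities of polynomial length, which can be separated in polynomial time. The ellipsoid method therefore solves $(R)$ in polynomial time [7].

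**A Rounding Heuristic for $(Q)$**

*Step 1.* Find an optimal solution $x^R$ of $(R)$.

*Step 2.* Return $x^H=(\lceil x^R\rceil+(d-1)\mathbf 1)\wedge u$.

Let $Z^H=fx^H$.

**Theorem 2.** *The rounding heuristic runs in polynomial time and returns a feasible solution of $(Q)$. Moreover,*
$$Z^R\le Z\le Z^H<Z^R+d\sum_{j\in N}f_j .$$

**Proof.** By Proposition 1c),
$$z(x^H)=z(\lceil x^R\rceil+(d-1)\mathbf 1)\ge w(x^R)\ge z(u).$$
Also $x_j^H<x_j^R+d$ for every $j$. ∎

The last inequality holds in each coordinate. So if side constraints $Ax\le b$ with $A\ge0$ are added to $(R)$ and leave it feasible, the rounded solution satisfies $Ax^H\le b+dA\mathbf 1$.

For unit costs, the gain over $H(d)$ begins once the optimum uses a large enough constant number of copies per type.

**Corollary 2.** *If $f=\mathbf 1$ and $Z>0$, a feasible solution of cost at most*
$$\Big(3+\max\Big\{0,\ln\frac{dn}{Z}\Big\}\Big)Z$$
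*can be found in polynomial time.*

**Proof.** If $Z\ge dn$, Theorem 2 suffices. Otherwise let $b=\lceil Z/n\rceil\le d$. As $Z$ is unknown, we try all $b\in\{1,\dots,d\}$ as well as the rounding heuristic, and keep the best result.

Starting from $x=0$, add a copy of largest increment for as long as that increment is at least $b$. Copies of the same type and increment can be added together by binary search, in at most $nd$ batches.

Let $\delta=z(u)-z(x)$ be the current deficit. Initially $\delta\le dZ$. By (1), the increment chosen is at least $\max\{b,\delta/Z\}$. So each copy added accounts for at least 1 in the integral
$$\int_0^{dZ}\min\{1/b,\ Z/s\}\,\mathrm ds=Z\big(1+\ln(d/b)\big).$$

The remaining problem has increments at most $b-1$ and optimal value at most $Z$. If $b=1$ it is already solved. Otherwise Theorem 2 solves it at cost at most $Z+(b-1)n<2Z$. ∎

## 3. Rescaling and the greedy heuristic

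The error in Theorem 2 includes a charge for every type, even if an optimal solution uses very few of them. We now remove this dependence. Wolsey [15] noted, following Dobson, that changing the function by rescaling can improve the greedy algorithm. We apply the greedy rule to a weighted sum of rescaled envelopes.

A partial solution will be a pair $(x,s)$. A type in the support of $x$ receives $d-1$ extra copies, which make concavity available for that type. The vector $s$ records copies bought without this supplement.

For $\theta\ge0$, define $u^\theta$ by $u^\theta_j=u_j$ if $f_j\le\theta$, and $u^\theta_j=0$ otherwise. For $x\in\mathbb R_+^N$ and $s\in\mathbb Z_+^N$, put

$$v^\theta(x,s)=\min_{y\in\mathbb Z_+^N}\Big\{z(y+s+u^\theta)+\sum_{j:\,x_j>0}\psi(x_j-y_j)\Big\},$$

$$\Phi(x,s)=\int_0^\infty\big(z(u)-v^\theta(x,s)\big)\,\mathrm d\theta .$$

The integrand is nonnegative, is constant between consecutive costs, and vanishes for $\theta\ge\max_jf_j$.

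For $T\subseteq N$, let $w_T$ be the envelope of Section 2 for the function $y\mapsto z(y+s+u^\theta)$ restricted to the types in $T$. Its value at zero need not vanish, but adding a constant changes nothing in Section 2. Since $z$ is nondecreasing, we may take $y_j=0$ in the definition of $v^\theta$ whenever $x_j=0$. As $\psi\ge0$, it follows that

$$v^\theta(x,s)\le w_T(x)\ \text{ if }\operatorname{supp}x\subseteq T,\quad\text{with equality if }\operatorname{supp}x=T.\tag{6}$$

In particular, Proposition 2 evaluates $\Phi$ at rational points in polynomial time.

Fix a rational $\varepsilon$ with $0<\varepsilon\le1/3$, and an integer $M\ge\varepsilon^{-2}\ln(d/\varepsilon^2)$. With $\beta=1-\varepsilon$, define

$$\Psi(x,s)=\sum_{i=1}^M i\,\beta^i\,\Phi\Big(\frac Mi x,\ s\Big).$$

To keep the number of iterations polynomial, copies are bought in *lots*. Given a unit of price $\kappa>0$, there are two lots of price $l\kappa$ for each $j\in N$ and each $l=1,\dots,2nM$:

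* a *plain lot* adds $\lfloor l\kappa/f_j\rfloor$ to $s_j$;
* a *padded lot* adds $\lfloor l\kappa/f_j\rfloor-(d-1)$ to $x_j$.

A lot is discarded if the amount it would add is not positive.

**A Rescaled Greedy Heuristic for $(Q)$**

Return $0$ if $z(u)=0$. Otherwise carry out Steps 1 to 3 for every $\kappa=2^k$, $k\in\mathbb Z$, between $\min_jf_j/(2nM)$ and $2fu/(nM)$. Return the cheapest solution recorded.

*Step 1.* Set $x=s=0$.

*Step 2.* Add a lot that gives the largest decrease in $\Psi$ per unit of price. If there are no lots, pass to the next $\kappa$.

*Step 3.* Record the completion of $(x,s)$ given by Proposition 3c) below, leaving $(x,s)$ unchanged. Return to Step 2 unless $4nM^2$ lots have been added.

Let $Z^G$ be the cost of the solution returned.

**Theorem 3.** *Let $0<\varepsilon\le1/3$ be rational and let $M\ge\varepsilon^{-2}\ln(d/\varepsilon^2)$ be an integer. The rescaled greedy heuristic runs in time polynomial in $n$, $d$, $M$ and the input length. It returns a feasible solution of $(Q)$, and for every feasible $x^*$,*
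$$Z^G\le(1+3\varepsilon)\sum_{j\in N}f_j\big(x_j^*+M\min\{x_j^*,d\}\big).$$

The proof rests on the following properties of $\Phi$.

**Proposition 3.**

a) *The function $\Phi$ is nonincreasing and supermodular in $(x,s)$. For fixed $s$ it is convex in $x$.*

b) *If $x^*$ is feasible, then $\Phi(0,0)\le d\,fx^*$. If also $x^*=x'+s'$ with $x',s'\in\mathbb Z_+^N$, then $\Phi(x',s')=0$.*

c) *Given $x,s\in\mathbb Z_+^N$, one can find in polynomial time a feasible solution of cost at most*
$$fx+fs+(d-1)\sum_{j:\,x_j>0}f_j+\Phi(x,s).$$

**Proof.** a) It suffices to show that each $v^\theta$ is nondecreasing, submodular, and concave in $x$. Monotonicity is immediate from the definition.

Let $\pi(t)=t$ for $t>0$, and $\pi(0)=-d$. The expression minimised in $v^\theta$ equals
$$z(y+s+u^\theta)+\sum_{j\in N}\psi(\pi(x_j)-y_j).$$
The first term is submodular in $(y,s)$ by (5). Each other term is submodular in $(x_j,y_j)$, because $\psi$ is convex and $\pi$ is increasing. Minimising over $y$ preserves submodularity, as in the proof of Proposition 2.

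For concavity, let $\bar x=\lambda x+(1-\lambda)x'$ with $0<\lambda<1$. The set $T=\operatorname{supp}\bar x$ contains the supports of $x$ and $x'$. By (6) and Theorem 1,
$$v^\theta(\bar x,s)=w_T(\bar x)\ge\lambda w_T(x)+(1-\lambda)w_T(x')\ge\lambda v^\theta(x,s)+(1-\lambda)v^\theta(x',s).$$

b) We have $v^\theta(0,0)=z(u^\theta)$, and
$$z(u)=z(x^*\vee u^\theta)\le z(u^\theta)+d\sum_{j:\,f_j>\theta}x_j^*.$$
Integration over $\theta$ gives the first claim. For the second, (6) and Proposition 1d) give $v^\theta(x',s')\ge z(x'+s'+u^\theta)=z(u)$.

c) Obtain $X^0$ from $x+s$ by adding $d-1$ copies of each type in the support of $x$. By (6) and Proposition 1c), $z(X^0+u^\theta)\ge v^\theta(x,s)$.

Start from $X=X^0$ and take the types in order of increasing cost. For each type $j$, increase $X_j$ by the least amount that makes $\varrho_j(X)=0$. This amount is found by binary search.

Once the types with $f_j\le\theta$ have been treated, their increments remain zero by (1). At that moment
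$$z(X)=z(X+u^\theta)\ge v^\theta(x,s).$$
Every copy added raises $z$ by at least one. So at most $z(u)-v^\theta(x,s)$ of the added copies cost more than $\theta$. Integrating over $\theta$, the total added cost is at most $\Phi(x,s)$. At the end all increments vanish, and $X\wedge u$ is feasible. ∎

**Proof of Theorem 3.** Feasibility and the running time follow from Propositions 2 and 3c). Assume $z(u)>0$, and let
$$K=\sum_jf_j\Big(\frac{x_j^*}{M}+\min\{x_j^*,d\}\Big).$$
We must prove $Z^G\le(1+3\varepsilon)MK$. Since $\min_jf_j\le K\le2fu$, one of the units tried satisfies
$$\frac K{2nM}<\kappa\le\frac K{nM}.$$
We analyse that run. In it, every lot has price between $\kappa$ and $2K$.

Write $x^*=x'+s'$, where $x'$ contains the coordinates larger than $d$ and $s'$ contains the others. We select one lot for each type in the support of $x^*$.

* If $x_j^*>d$, let $c_j=f_j(\lceil x_j^*/M\rceil+d-1)$ and select the padded lot with $l=\lceil c_j/\kappa\rceil$.
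* If $0<x_j^*\le d$, let $c_j=f_jx_j^*$ and select the plain lot with $l=\lceil c_j/\kappa\rceil$.

These lots exist because $\sum_jc_j\le K<2nM\kappa$. Their total price is at most $K+n\kappa\le K'$, where $K'=(1+1/M)K$. Together they add a pair $(a,b)$ with $a\ge x'/M$ and $b\ge s'$.

Let $(x,s)$ be the current pair. By Proposition 3, $\Phi(x',s+b)=0$. For $2\le i\le M$,
$$\frac Mi(x+a)\ \ge\ \frac{i-1}{i}\cdot\frac M{i-1}x+\frac1i\,x'.$$
Monotonicity and convexity of $\Phi$ therefore give
$$i\,\Phi\Big(\frac Mi(x+a),\ s+b\Big)\le(i-1)\,\Phi\Big(\frac M{i-1}x,\ s\Big).$$
For $i=1$ the left side is zero, as $M(x+a)\ge x'$. Multiplying by $\beta^i$ and summing, we obtain

$$\Psi(x+a,\ s+b)\le\beta\,\Psi(x,s).\tag{7}$$

The selected lots change distinct coordinates, and $\Psi$ is supermodular. So the decreases that they would cause individually sum to at least their joint decrease, which is at least $\varepsilon\Psi(x,s)$ by (7). Hence the greedy lot, if its price is $c$, multiplies $\Psi$ by at most $1-\varepsilon c/K'$. After lots of total price $P$ have been added,
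$$\Psi(x,s)\le e^{-\varepsilon P/K'}\,\Psi(0,0).$$

We have $\sum_ii\beta^i\le\varepsilon^{-2}$ and $fx^*\le MK$. So Proposition 3b) gives $\Psi(0,0)\le dMK/\varepsilon^2$. The term $i=M$ shows that $\Psi(x,s)\ge M\beta^M\Phi(x,s)$. Finally, $\beta^{-1}\le e^{\varepsilon+\varepsilon^2}$, and $d/\varepsilon^2\le e^{\varepsilon^2M}$ by the choice of $M$. Combining these bounds,
$$\Phi(x,s)\le K\exp\big(\varepsilon(1+2\varepsilon)M-\varepsilon P/K'\big).$$

Thus $\Phi(x,s)\le K$ as soon as $P\ge P_0$, where $P_0=(1+2\varepsilon)(M+1)K$. Our assumptions imply $\varepsilon M\ge3\ln9>5$. In particular $M\ge5$, so $P_0\le2MK<4nM^2\kappa$. The price therefore reaches $P_0$ during the run.

When this first happens, $P\le P_0+2K$. The price $P$ covers the first three terms in Proposition 3c). The solution recorded at that moment thus costs at most
$$P_0+3K\le(1+2\varepsilon)MK+5K\le(1+3\varepsilon)MK.\qquad∎$$

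## 4. Further results and extensions

We turn first to maximisation. For monotone real-valued functions with diminishing returns, Soma and Yoshida [13] obtain the ratio $1-1/e-\varepsilon$ under a cardinality, knapsack or polymatroid constraint. For integer-valued functions, Theorem 1 gives an additive error independent of $u$.

Call a polytope *box-integral* if its intersection with every box with integer bounds has only integer vertices. Integral polymatroids are box-integral, and so is the intersection of two of them [5, 10].

**Theorem 4.** *Let $h$ be an integer-valued function on the integer points of $[0,u]$, given by a value oracle. Suppose that each increment $h(x+e_j)-h(x)$ is nonincreasing in $x$ and lies in $[c,c+d]$, where $c$ is a given integer of either sign. Let $\mathcal P\subseteq[0,u]$ be a nonempty box-integral polytope with a separation oracle. Then one can find in polynomial time an integer point $X\in\mathcal P$ with*
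$$h(X)\ge\max\{h(x):x\in\mathcal P\cap\mathbb Z^N\}-\tfrac12nd(d+1).$$

**Proof.** We may assume $h(0)=0$. The function $z(x)=h(x)-c\sum_jx_j$, extended as before, satisfies (1). By Proposition 2 and the ellipsoid method, we can find a point $\bar x$ maximising $w(x)+c\sum_jx_j$ over $\mathcal P$. By Proposition 1d), its value is at least the integer maximum of $h$.

Let $X$ be a vertex of $\mathcal P\cap[\lfloor\bar x\rfloor,\lceil\bar x\rceil]$ that maximises $c\sum_jx_j$. Then $X$ is an integer point and $c\sum_jX_j\ge c\sum_j\bar x_j$. By Proposition 1d) and b),
$$z(X)\ge w(X)-\tfrac12nd(d-1)\ge w(\bar x)-\tfrac12nd(d+1).$$
Adding the last two inequalities proves the theorem. ∎

What matters in Theorem 1 is the number of different increments, rather than their size. Suppose that $z$ is real-valued, that $\varrho_j(x+e_j)\le\varrho_j(x)$, and that every increment is one of the numbers $0=\alpha_0<\alpha_1<\dots<\alpha_d$. Replace $\psi$ by
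$$\sum_{r=0}^{d-1}(\alpha_{d-r}-\alpha_{d-r-1})(t+r)^+,$$
whose successive slopes are $\alpha_0,\dots,\alpha_d$. Integrality was used in the proof of Theorem 1 only to exclude an increment strictly between two consecutive slopes. So Theorem 1, Proposition 1c) and the lower bound in Proposition 1d) keep their proofs. Corollary 1 therefore holds for such functions, with the same shift $d-1$.

We next justify the claims made in the introduction about the two classical tools. Let $B$ be a multiple of $d!$, as large as we please.

For the ordinary greedy heuristic, take types $0,1,\dots,d$, each with $B$ copies, and
$$z(x)=\sum_{i=1}^d\min\{B,\ x_0+x_i\},\qquad f_0=1+\delta,\qquad f_i=1/i,$$
where $\delta>0$ is small. This is the usual tight example with every element repeated. The heuristic buys all copies of types $d,d-1,\dots,1$ and pays $BH(d)$, while $Z\le(1+\delta)B$.

For problem $(Q)$, the inequalities of the relaxation in [15] take the form
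$$\sum_j\varrho_j(y)x_j\ge z(u)-z(y)\qquad\text{for all }y.$$
Take a single type. Put $R_q=B(\frac1q+\dots+\frac1d)$ for $1\le q\le d$, and $R_{d+1}=0$. Let $u=R_1$ and $z(x)=\sum_{q=1}^d\min\{x,R_q\}$. If $R_{q+1}\le y<R_q$, then $\varrho(y)=q$ and
$$z(u)-z(y)\le\sum_{p\le q}(R_p-R_{q+1})=qB.$$
So $x=B$ satisfies all the inequalities, although a feasible solution needs $BH(d)$ copies.

The structural bounds of Section 2 have the right order. For even $d$, consider
$$z(x_1,x_2)=d^2-(d-x_1)^+(d-x_2)^+,$$
which satisfies (1). It equals $d^2$ at $(d,0)$ and at $(0,d)$. At their midpoint it equals $3d^2/4$, and it regains the value $d^2$ only after a shift of $d/2$. So the shift $d-1$ in Corollary 1 cannot be reduced below $d/2$. For even $n$, the sum of $n/2$ such functions on separate pairs of variables shows that every concave majorant may have to exceed $z$ by $nd^2/8$ at some point. This is to be compared with Proposition 1d).

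The same function yields a limit for all polynomial algorithms.

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for every fixed $d\ge3$, it is NP-hard to find a feasible solution of $(Q)$ of cost at most $Z+\gamma d\sum_jf_j$. This holds even when $f=\mathbf 1$ and $z$ is given by an explicit formula.*

**Proof.** Vertex cover in cubic graphs is APX-hard [1]. So there is $\gamma_0>0$ such that it is NP-hard to find a vertex cover of size at most $(1+\gamma_0)\tau$, where $\tau$ is the minimum size. A cubic graph on $n$ vertices has $\tau\ge n/2$.

Given such a graph $(N,E)$, put $D=\lfloor d/3\rfloor$, so that $D\ge d/5$. Take $f=\mathbf 1$, $u=D\mathbf 1$, and
$$z(x)=\sum_{jk\in E}\big(D^2-(D-x_j)^+(D-x_k)^+\big).$$
This function satisfies (1), as its increments are nonincreasing and at most $3D$. An integer vector $0\le x\le u$ is feasible exactly when $\{j:x_j=D\}$ is a vertex cover. Hence $Z=D\tau$.

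A feasible solution of cost at most $Z+\gamma dn$ gives a vertex cover of size at most $\tau+5\gamma n\le(1+10\gamma)\tau$. Take $\gamma=\gamma_0/10$. ∎

Unless P = NP, the error in Theorem 2 is therefore optimal up to a constant factor. The instances above have $Z\le dn/3$. So for sufficiently small fixed $\varepsilon$, the charge of $O(d\log d)$ copies per type in Theorem 3 cannot be lowered to $o(d)$ either. We leave open whether a charge of $O_\varepsilon(d)$ copies for each type used by the optimum is enough.

## References

[1] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, *Theoret. Comput. Sci.* **237** (2000), 123–134.

[2] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, *Proc. SODA* (2019); arXiv:1807.11538.

[3] A. Chen, D. G. Harris and A. Srinivasan, Partial resampling to approximate covering integer programs, *Proc. SODA* (2016).

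[4] G. Dobson, Worst-case analysis of greedy heuristics for integer programming with nonnegative data, *Math. Oper. Res.* **7** (1982), 515–531.

[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[6] A. Ene and H. L. Nguyen, A reduction for optimizing lattice submodular functions with diminishing returns, arXiv:1606.08362 (2016).

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] A. Gupta, E. Lee and J. Li, A local search-based approach for set covering, arXiv:2211.04444 (2022).

[9] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.

[10] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[11] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory Ser. B* **80** (2000), 346–355.

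[12] T. Soma and Y. Yoshida, A generalization of submodular cover via the diminishing return property on the integer lattice, *Advances in Neural Information Processing Systems* **28** (2015).

[13] T. Soma and Y. Yoshida, Maximizing monotone submodular functions over the integer lattice, *Math. Program.* **172** (2018), 539–563.

[14] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *Proc. STOC* (2001), 453–461.

[15] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* **2** (1982), 385–393.

[16] N. E. Young, Randomized rounding without solving the linear program, *Proc. SODA* (1995), 170–178.
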